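# Exact Identification of Read-once Majority Formulas with Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goldman, Kearns and Schapire showed that a read-once majority formula of depth $h$ on $n$ variables can be efficiently identified from $O(4^h\log n)$ uniform examples, and that $\Omega(2^h)$ examples are necessary. We close this gap. For formulas with at most $r$ leaves, where $3h\le r\le\min\{n,3^h\}$, the sample complexity is $\Theta(2^h r^{1-\log_3 2}\log n)$. Its largest value is $\Theta(3^h\log n)$. The proof rests on a *rigidity* theorem: formulas that nearly agree as functions nearly agree as trees. The optimal bound is attained by exhaustive search, but we also give an efficient algorithm that uses $O(2^h\min\{r,2^h\}\log n)$ examples. A statistical query lower bound shows that efficient algorithms of this kind cannot avoid the factor $4^h$ when $r=3^h$. The efficient algorithm extends to NAND formulas, and it lowers the sample size for PAC learning majority formulas of unbounded depth from $O((n/\epsilon)^6\log n)$ to $O((r^2/\epsilon)\log n)$.

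## 1 Introduction

This paper determines how many random examples are needed to *exactly identify* a read-once formula built from three-input majority gates and negations. The problem was introduced by Goldman, Kearns and Schapire [8]. Their main result (Theorem 3.8) identifies a formula of depth $h$, with $r$ relevant variables out of $n$, from $O(4^h\log(n/\delta))$ uniform examples in time $O(4^h(r^3+n)\log(n/\delta))$. Here $\delta$ is the failure probability. They also observe that $\Omega(2^h)$ examples are necessary. The gap arises because a variable at level $h$ has correlation $\pm2^{-h}$ with the output, and measuring such a correlation directly takes about $4^h$ examples.

We first give an efficient algorithm that needs only
$$m=O\big(2^h\min\{r,2^h\}\log(n/\delta)\big)$$
examples and $O((r^3+n)m)$ arithmetic operations. These bounds are never of larger order than those of [8], and for deep formulas the saving is nearly quadratic. At depth $10\log n$, for instance, the sample size drops from about $n^{20}$ to about $n^{11}$. The factor $r$ can even be replaced by the largest number of gates on one level.

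The algorithm reads the formula to greater and greater depth. Each round produces an approximation $G$ of the target $f$. The next round measures correlations with the residual $f-G$, whose variance is small. The difficulty is to build a good approximation when only the upper part of the formula can be seen, and some of its gates cannot be detected. We show that it suffices to work with those nodes whose values can be predicted with constant correlation.

We then find the exact sample complexity. With $\beta=\log_3 2\approx0.631$, it is
$$\Theta\Big(2^h\big(r^{1-\beta}\log n+\log(1/\delta)\big)\Big)\qquad\text{for } 3h\le r\le\min\{n,3^h\}.$$
Thus, as a function of depth alone, the correct base of the exponent is 3. No other fixed distribution, and no non-adaptive choice of membership queries, improves the first term. The upper bound holds for every learner that outputs a consistent formula from the class. It follows from a structural fact: if two formulas of depth at most $h$ disagree with probability at most $2^{k-h}$, then one is obtained from the other by replacing subformulas with $O(3^k)$ leaves in total.

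We do not know how to attain the optimal bound efficiently, and we prove that statistical query algorithms cannot. When $n\ge4r^2$, any such algorithm making $\mathrm{poly}(n)$ queries needs the accuracy of a sample of size $\Omega(2^hr^\beta)$. For $r=3^h$ this is $\Omega(4^h)$.

Our efficient method also improves two other theorems of [8]. For positive NAND formulas, the factor $\phi^{2h}$ in their Theorem 4.6 becomes $\phi^h\min\{r,\phi^h\}$, where $\phi$ is the golden ratio. For PAC learning at unbounded depth, the factor $(n/\epsilon)^6$ in their Theorem 7.5 becomes $r^2/\epsilon$. All of our results assume correct labels; we do not improve the noise-tolerant algorithm of [8].

As far as we know, the bounds of [8] have remained the best for efficient identification of these formulas from random examples. If computation is ignored, Occam's razor [3] gives $O(2^hr\log n)$ examples once distinct formulas are known to be $\Omega(2^{-h})$ apart. For complete trees this is $O(6^h\log n)$. Schapire [15] learns probabilistic read-once formulas over {AND, OR, NOT} approximately under product distributions, a class that does not contain the majority gate. With adaptive membership and equivalence queries, read-once formulas are learnable over many bases [1, 5]. Malach and Shalev-Shwartz [11] learn the gates of a formula whose tree is known, and Li and Mossel [10] derive learning lower bounds for hierarchical functions from noise sensitivity.

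Several of our tools are borrowed. Testing triples and merging them into meta-variables comes from [8], and our Lemma 3.1 extends their Lemmas 3.5 and 3.6. Subtracting successive approximations to reduce variance is the Monte Carlo method of sequential control variates; see Gobet and Maire [7]. Rebuilding a tree from constant-correlation estimates of its internal nodes is in the spirit of Mossel's work on phylogeny [12]. Grouping hypotheses by their error follows Haussler et al. [9]. The statistical query bound applies the correlation method of Blum et al. [2] and Feldman et al. [6] to the polynomial designs of Nisan and Wigderson [13].

## 2 Preliminaries

Except where NAND formulas are discussed, Boolean values are $\pm1$ and inputs are uniform on $\{\pm1\}^n$. A majority gate computes the polynomial
$$M(a_1,a_2,a_3)=\tfrac12(a_1+a_2+a_3-a_1a_2a_3).$$
A *formula* is a rooted tree whose internal nodes, or *gates*, compute the majority of three children, and whose leaves are literals of distinct variables. Negations elsewhere can be pushed to the leaves. Formulas that differ only in the order of children are regarded as equal.

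The *level* $d(v)$ of a node is its distance from the root, and the *depth* of a formula is its largest level. The *size* is the number of leaves. We write $w_t$ for the number of gates at level $t$, and call $w=\max_tw_t$ the *width*. The width is less than the size. The subformula of $f$ at $v$ is $f_v$, and $V(v)$ is its set of variables.

The class $\mathcal C(n,h,r)$ consists of the formulas on $n$ variables of depth at most $h$ and size at most $r$. The *distance* between formulas is $\Delta(f,g)=\Pr[f\ne g]$. We assume $h\ge1$ and $\delta\le1/4$. Logarithms are binary unless marked otherwise. We set $\beta=\log_32$ and $\gamma=1/\beta$, so that $3^\beta=2$ and $2^\gamma=3$.

For a set $S$ of variables, $g^S$ denotes the conditional expectation of a function $g$ given the variables in $S$. The following facts are standard. Part (d) is the usual noise stability calculation for majority [14].

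**Lemma 2.1** *Let $v$ be a node of a formula $f$.*

*(a) The function $f_v^S$ is odd and takes values in $[-1,1]$. If $v$ has children $v_1,v_2,v_3$, then $f_v^S=M(f_{v_1}^S,f_{v_2}^S,f_{v_3}^S)$.*

*(b) If $u$ is an ancestor of $v$ and $\chi$ depends only on $V(v)$, then $\mathbf E[f_u\chi]=2^{d(u)-d(v)}\mathbf E[f_v\chi]$.*

*(c) If $\rho=\mathbf E[(f_v^S)^2]$, then $\mathbf E[f_vf_v^S]=\rho$ and $\mathbf E|f_v-f_v^S|=\mathbf E[(f_v-f_v^S)^2]=1-\rho$.*

*(d) Let $(a_i,b_i)$, $i=1,2,3$, be independent pairs of mean-zero random variables, and let $c_i=\mathbf E[a_ib_i]$. Then $\mathbf E[M(a_1,a_2,a_3)M(b_1,b_2,b_3)]$ equals*
$$R(c_1,c_2,c_3)=\tfrac14(c_1+c_2+c_3+c_1c_2c_3).$$

**Proof:** Part (a) holds because $M$ is odd and multilinear and the children have disjoint variables. Since $M(a,0,0)=a/2$, it gives $f_u^{V(v)}=2^{d(u)-d(v)}f_v$, which implies (b). Part (c) holds because conditional expectation is an orthogonal projection and $|f_v-f_v^S|=1-f_vf_v^S$. For (d), expand the product. ∎

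In particular, $\mathbf E[fx_i]=\pm2^{-t}$ if the literal $\pm x_i$ occurs at level $t$, and $\mathbf E[fx_i]=0$ if $x_i$ does not occur.

We also use Bernstein's inequality [4].

**Lemma 2.2** *If $Z$ has variance at most $e$ and $|Z-\mathbf EZ|\le b$, then the average of $m$ independent copies of $Z$ differs from $\mathbf EZ$ by more than $\tau$ with probability at most $2\exp(-m\tau^2/(2e+2b\tau/3))$.*

## 3 Efficient identification of read-once majority formulas

The algorithm of this section runs in rounds $T=0,1,2,\ldots$. Round $T$ estimates certain correlations with the target $f$ to within a constant times $2^{-T}$. We first show that these estimates yield an approximation of $f$ with squared error at most $2w_T2^{-T}$. We then show that this approximation makes the estimates of the next round cheap.

A *sketch* of a node $v$ is a function $g=f_v^S$, where the *support* $S$ is a nonempty subset of $V(v)$. Its *quality* is $\rho(g)=\mathbf E[g^2]$. We store it as the expression obtained from $f_v$ by replacing each maximal subformula that avoids $S$ by 0. This expression displays the paths from $v$ to the variables in $S$, and the quality is computed from it by Lemma 2.1(d).

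Three disjoint nonempty sets of variables *meet* at a gate if they lie below its three different children. They are *split* if, at some gate, two of them lie below one child and the third lies below another.

**Lemma 3.1** *Let $g_1,g_2,g_3$ be sketches of level-$t$ nodes $v_1,v_2,v_3$, with disjoint supports and qualities $\rho_1,\rho_2,\rho_3$. If the supports are split, then $\mathbf E[fg_1g_2g_3]=0$. If they meet at a gate of level $d<t$, then*
$$\mathbf E[fg_1g_2g_3]=-2^{-t}\,4^{-(t-1-d)}\rho_1\rho_2\rho_3 .$$
*One of these two cases occurs unless $v_1=v_2=v_3$.*

**Proof:** Let $u$ be the gate in question, with level $d$ and children $u_1,u_2,u_3$. By Lemma 2.1(b), the expectation is $2^{-d}\mathbf E[f_ug_1g_2g_3]$.

Suppose the supports of $g_1,g_2$ lie below $u_1$ and that of $g_3$ lies below $u_2$. Averaging over $V(u_3)$ gives
$$2\,\mathbf E[f_ug_1g_2g_3]=\mathbf E[f_{u_1}g_1g_2]\,\mathbf E[g_3]+\mathbf E[g_1g_2]\,\mathbf E[f_{u_2}g_3].$$
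This is 0, since the $g_i$ are independent and have mean zero.

If the supports meet at $u$, then only the cubic term of $M$ contributes, and
$$\mathbf E[f_ug_1g_2g_3]=-\tfrac12\prod_i\mathbf E[f_{u_i}g_i]=-\tfrac12\,2^{-3(t-1-d)}\rho_1\rho_2\rho_3 .$$
For the last assertion, consider the deepest common ancestor of $v_1,v_2,v_3$. ∎

Put $\theta=1/144$ and $\tau_T=\theta^32^{-T}/8$. The procedure in Figure 1 carries out round $T$. We call the round *accurate* if each of its estimates is within $\tau_T$ of the true value.

```
BuildSketch(T)
  estimate E[f x_i] for each i; read off the literals of level ≤ T and their levels
  L_T ← the literals of level T
  for t = T down to 1
    call a triple {g1,g2,g3} of members of L_t linked if the estimate
      of E[f g1 g2 g3] is less than −2^(−t) ρ(g1) ρ(g2) ρ(g3) / 2
    K ← the literals of level t−1
    for each connected component of the hypergraph of linked triples on L_t
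      if the component is a single sketch g
        then add M(g,0,0) to K
        else add M(g1,g2,g3) to K, where {g1,g2,g3} is a linked triple
             of the component with the largest sum of qualities
    L_(t−1) ← the members of K of quality at least θ
  return a member of L_0 of highest quality, or 0 if L_0 is empty
```

Figure 1: One round of the algorithm. Ties are broken by a fixed rule.

The next lemma shows that an accurate round makes no false merges.

**Lemma 3.2** *In an accurate round, the following hold for each $t\le T$.*

*(a) The members of $L_t$ are sketches of level-$t$ nodes and have disjoint supports.*

*(b) Any three members that are sketches of the same node have split supports.*

*(c) For $t\ge1$, a triple in $L_t$ is linked if and only if its members are sketches of the three children of one gate.*

**Proof:** The values $\pm2^{-t}$ with $t\le T$ are at distance at least $2^{-T-1}$ from all other possible values of $\mathbf E[fx_i]$. So the literals and their levels are read correctly, and (a) and (b) hold for $t=T$.

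Assume (a) and (b) for some $t\ge1$. For a triple in $L_t$, let $X=2^{-t}\rho_1\rho_2\rho_3\ge8\tau_T$. By Lemma 3.1 and (b), $\mathbf E[fg_1g_2g_3]$ equals $-X$ if the three nodes are the children of one gate, and lies in $[-X/4,0]$ otherwise. This proves (c).

Now let $u$ be a gate at level $t-1$. If all three of its children have sketches in $L_t$, then these sketches form one component. It contributes a single expression $M(g_1,g_2,g_3)$ to $K$, and this is a sketch of $u$ by Lemma 2.1(a).

Otherwise each sketch $g$ of a child of $u$ is isolated, and contributes the sketch $M(g,0,0)$ of $u$. Any three of these come from at most two children. Their supports are split by induction if they come from one child, and are split at $u$ if they come from two. Supports remain disjoint in both cases, so (a) and (b) hold for $t-1$. ∎

The procedure discards sketches and misses gates. Nevertheless, its entire error can be charged to the gates at level $T$.

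**Lemma 3.3** *An accurate round returns a function $G_T$ of the form $f^S$ whose error $e_T=1-\rho(G_T)$ satisfies $e_T\le\min\{1,\,2w_T2^{-T}\}$.*

**Proof:** The form of $G_T$ follows from Lemma 3.2, with $0=f^\emptyset$. For a node $v$ of level at most $T$, let $q(v)$ be the highest quality of a sketch of $v$ in $L_{d(v)}$, or 0 if there is none.

For a gate $v$ of level less than $T$, let $q^*(v)$ be the same maximum taken over $K$, before sketches are discarded. Thus $q(v)=q^*(v)$ whenever $q^*(v)\ge\theta$. Let $q_1,q_2,q_3$ be the values of $q$ at the children of $v$. By the proof of Lemma 3.2, $q^*(v)=R(q_1,q_2,q_3)$ if all $q_i$ are positive, and $q^*(v)=\max_iq_i/4$ otherwise. In either case,
$$q^*(v)\ge\max_iq_i/4.\tag{1}$$

Define
$$b(v)=2\cdot2^{d(v)-T}\cdot\#\{\text{gates of } f \text{ at level } T \text{ that belong to } f_v\}.$$
At a gate of level less than $T$ we have $b(v)=(b_1+b_2+b_3)/2$, where the $b_i$ are the values at its children. We prove two claims together, by induction from level $T$ toward the root:

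(i) if $b(v)<2$, then $q(v)\ge\theta$;

(ii) $1-q(v)\le b(v)$.

A leaf has $q=1$ and $b=0$, and a gate at level $T$ has $b=2$. Both claims hold for these nodes. Let $v$ be a gate of level less than $T$.

For (i), suppose $b(v)<2$. Some child $v'$ has $b(v')<4/3$. If $v'$ is a leaf, then $q(v')=1$. If not, $v'$ is a gate of level less than $T$, and it has a child $v''$ with $b(v'')<8/9$. Then $q(v'')>1/9$ by (ii), so $q(v')>1/36$ by (1). In both cases (1) gives $q^*(v)>1/144$, which proves (i).

For (ii), we may assume $b(v)<1$. Every child then has $b_i<2$, so every $q_i$ is positive by (i). Also $q(v)=q^*(v)$, by (i) for $v$. Hence
$$1-q(v)=\tfrac14\Big(\sum_i(1-q_i)+1-q_1q_2q_3\Big)\le\tfrac12\sum_i(1-q_i)\le b(v).$$
The lemma is (ii) at the root. ∎

It remains to produce the estimates. Each concerns a quantity $\mathbf E[f\chi]$, where the *test function* $\chi$ is a variable or a product of three sketches. With $G=G_{T-1}$ we write
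$$\mathbf E[f\chi]=\mathbf E[G\chi]+\mathbf E[(f-G)\chi].\tag{2}$$
Only the last term requires examples.

**Lemma 3.4** *Let $f$ have size $r$, and let $G=f^S$ be given as an expression. The values $\mathbf E[G\chi]$ for all test functions of an accurate round can be computed exactly in $O(r^3+n)$ arithmetic operations. Evaluating $G$ and all the test functions on one input also takes $O(r^3+n)$ operations.*

**Proof:** A round creates at most $r$ literals and performs at most $r/2$ merges. Passing from $g$ to $M(g,0,0)$ divides the quality by 4, so a sketch survives at most three such steps in succession. Therefore $\sum_t|L_t|\le6r$. Each sketch other than a literal is one application of $M$ to earlier sketches, and the second assertion follows.

If $x_i\in S$, then $\mathbf E[Gx_i]$ is determined by the sign and level of $x_i$ in $G$. Otherwise it is 0.

Now let $\chi=g_1g_2g_3$ with $g_i=f_{v_i}^{S_i}\in L_t$. The supports are disjoint, so
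$$\mathbf E[f^S\chi]=\mathbf E[f\chi^S]=\mathbf E\Big[f\prod_if_{v_i}^{S_i\cap S}\Big].$$
This is 0 if some $S_i\cap S$ is empty. Otherwise $v_i$ appears in $G$, as the level-$t$ ancestor of any variable in $S_i\cap S$. If the three nodes coincide, the sets $S_i\cap S$ are split by Lemma 3.2(b), and the value is 0. If they do not, Lemma 3.1 gives the value in terms of their common ancestors and the qualities of the sketches $f_{v_i}^{S_i\cap S}$.

All of this information is contained in $G$. The qualities and a table of common ancestors take $O(r^2)$ operations in total. Each triple then takes $O(1)$ operations. ∎

These lemmas combine to give our first main theorem.

**Theorem 3.5** *There is an algorithm that receives $n$, $\delta$ and uniform examples labeled by a read-once majority formula $f$, and behaves as follows. Let $f$ have depth $h$, size $r$ and width $w<r$. With probability at least $1-\delta$, the algorithm outputs $f$ after drawing*
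$$m=O\big(2^h\min\{w,2^h\}\log(n/\delta)\big)$$
*examples and performing $O((r^3+n)m)$ arithmetic operations.*

**Proof:** Set $G_{-1}=0$ and $e_{-1}=1$. In round $T$, draw
$$m_T=\big\lceil(2e_{T-1}+3\tau_T)\,\tau_T^{-2}\ln(4n^5/\delta)\big\rceil$$
fresh examples and run `BuildSketch`$(T)$. Each estimate is obtained from (2), with the first term computed by Lemma 3.4 and the second replaced by its sample average. Compute $e_T$ from the expression $G_T$. If $e_T=0$, stop and output $G_T$.

Suppose all rounds are accurate. Since $w_h=0$, the algorithm stops by round $h$. An expression of quality 1 contains no zeros, so the output is the formula $f$.

By Lemma 3.2, decisions made from accurate estimates do not depend on the particular values of those estimates. So there is a single sequence of test functions and approximations, determined by $f$, that the algorithm follows until its first inaccurate estimate. This sequence has at most $(h+1)(n+hn^3)\le2n^5$ test functions.

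For a test function of round $T$ in this sequence, let $Z=(f-G_{T-1})\chi$. Then $|Z|\le2$, and $\mathbf E[Z^2]\le e_{T-1}$ by Lemma 2.1(c). By Lemma 2.2, the estimate is inaccurate with probability at most $\delta/(2n^5)$. Hence all rounds are accurate with probability at least $1-\delta$.

In that event, Lemma 3.3 gives
$$m_T=O\big((4^Te_{T-1}+2^T)\log(n/\delta)\big)=O\big(2^T\min\{w,2^T\}\log(n/\delta)\big).$$
Summing over $T\le h$ bounds the sample size, and Lemma 3.4 bounds the number of operations. ∎

The numbers involved have $O(r+\log m)$ bits. The algorithm needs no bound on $h$, $r$ or $w$. If such bounds are known, it can be stopped when it exceeds its budget, so that the resource bounds hold on every run.

## 4 Efficient identification of read-once positive NAND formulas

We next apply the same method to read-once formulas of two-input NAND gates with unnegated variables. Values are now 0 and 1. As in [8], each variable is 1 independently with probability $\psi=1/\phi=(\sqrt5-1)/2$. Since $1-\psi^2=\psi$, every node is then 1 with probability $\psi$.

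Let $\sigma=\psi^{3/2}$ and $F_v=(f_v-\psi)/\sigma$. Then $F_v$ has mean 0, variance 1 and absolute value less than 2. We write $F$ for this function at the root. In the new normalization a gate computes
$$H(a_1,a_2)=-\psi(a_1+a_2)-\sigma a_1a_2 .$$
A sketch of $v$ is now a function $g=F_v^S$. Its quality $\rho=\mathbf E[g^2]$ satisfies $\mathbf E[F_vg]=\rho$ and $\mathbf E[(F_v-g)^2]=1-\rho$. Sketches of the two children of a gate, with qualities $\rho_1$ and $\rho_2$, combine under $H$ into a sketch of quality $\psi^2(\rho_1+\rho_2)+\psi^3\rho_1\rho_2$. This remains true if one of them is replaced by 0.

**Lemma 4.1** *A leaf $v$ at level $t$ has $\mathbf E[FF_v]=(-\psi)^t$. If $g_1,g_2$ are sketches of distinct level-$t$ nodes whose deepest common ancestor has level $d$, then*
$$\mathbf E[Fg_1g_2]=(-1)^{d+1}\sigma\,\psi^{t-1}\,\psi^{t-1-d}\rho(g_1)\rho(g_2).$$

**Proof:** Since $H(a,0)=-\psi a$, Lemma 2.1(b) holds with a factor $-\psi$ per level in place of $1/2$. This gives the first claim. For the second, the path to the common ancestor contributes $(-\psi)^d$, and that gate contributes $-\sigma$. Its two branches contribute $(-\psi)^{t-1-d}\rho(g_i)$ for $i=1,2$. ∎

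**Theorem 4.2** *Under this distribution, a read-once positive NAND formula of depth $h$, size $r$ and width $w$ can be exactly identified with probability at least $1-\delta$, using $m=O(\phi^h\min\{w,\phi^h\}\log(n/\delta))$ examples and $O((r^2+n)m)$ arithmetic operations.*

**Proof:** Take $\theta=1/14$ and $\tau_T=c\psi^T$, where $c$ is a small absolute constant. By Lemma 4.1, estimates of this accuracy reveal the leaves of level at most $T$, with their levels. They also decide whether two distinct level-$t$ nodes are siblings, given sketches of quality at least $\theta$.

Modify `BuildSketch` so that it merges sketches $g_1,g_2$ of siblings into $H(g_1,g_2)$, and replaces every other sketch $g$ by $H(g,0)$. By induction, each node has at most one sketch in $L_t$, so the sibling test always applies.

Define $q$ and $q^*$ as in Lemma 3.3. Let $b(v)$ be $\psi^{T-d(v)}$ times the number of level-$T$ gates that belong to $f_v$. At a gate of level less than $T$,
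$$q^*(v)=\psi^2(q_1+q_2)+\psi^3q_1q_2,\qquad b(v)=\psi(b_1+b_2).$$
We claim that $1-q(v)\le b(v)$. This is clear at leaves and whenever $b(v)\ge1$, which includes the gates of level $T$. Otherwise some child has $b_i<1/(2\psi)$. By induction, $q^*(v)>\psi^2(1-1/(2\psi))>1/14$, so $q(v)=q^*(v)$. Using $2\psi^2+\psi^3=1$ and $\psi^2+\psi^3=\psi$, we get
$$1-q(v)=\psi^2(2-q_1-q_2)+\psi^3(1-q_1q_2)\le\psi(2-q_1-q_2)\le b(v).$$
Hence $e_T\le\min\{1,w_T\psi^T\}$.

The terms $\mathbf E[G\chi]$ are computed as in Lemma 3.4, by intersecting supports with $S$ and applying Lemma 4.1. Again $\sum_t|L_t|=O(r)$, so a round has $O(r^2+n)$ test functions. Each variable $(F-G_{T-1})\chi$ is bounded by a constant and has variance $O(e_{T-1})$. As in Theorem 3.5, round $T$ therefore needs $O((\phi^{2T}e_{T-1}+\phi^T)\log(n/\delta))$ examples. Summing over $T\le h$ completes the proof. ∎

## 5 The optimal number of examples

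We return to majority formulas and drop the requirement of efficiency. The hypotheses that are hardest to eliminate are those close to the target, and our aim is to show that there are few of them. Lemmas 5.1 and 5.2 show that small errors at the three inputs of a gate hardly cancel, even when variables have moved between the inputs. Lemma 5.3 shows that close formulas have close children.

Fix a formula $f$ and a set $S$ of variables. Write an input as $(y,z)$, where $z$ is the part in $S$. For independent uniform $z$ and $z'$, define
$$\kappa_f(z,z')=\Pr_y[f(y,z)\ne f(y,z')],\qquad I(f)=\mathbf E[\kappa_f],\qquad J(f)=\mathbf E[\kappa_f^2].$$
If $\bar S$ is the complement of $S$, then $1-2I(f)=\mathbf E[(f^{\bar S})^2]$. The mean-zero functions of $y$ and those of $z$ form orthogonal subspaces, so
$$\mathbf E[(f^S)^2]\le2I(f).\tag{3}$$

**Lemma 5.1** *For every formula $f$ and set $S$, we have $J(f)\le20\,I(f)^2$.*

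**Proof:** We use induction on $f$, and write $I=I(f)$ and $J=J(f)$. Since $J\le I$, the claim holds if $I=0$ or $I\ge1/8$. This covers literals. So let $f=M(f_1,f_2,f_3)$ with $I<1/8$.

Write $I_i=I(f_i)\le1/2$ and $J_i=J(f_i)$. Let $s_1,s_2,s_3$ be the elementary symmetric functions of the $I_i$. Lemma 2.1(d) gives $1-2I=R(1-2I_1,1-2I_2,1-2I_3)$, that is, $2I=s_1-s_2+2s_3$. Since $s_2\le s_1^2/3\le s_1/2$, we have $s_1\le4I<1/2$. Therefore
$$4I^2\ge(s_1-s_2)^2\ge s_1^2-s_2=\sum_iI_i^2+s_2.\tag{4}$$

Now $J$ is the probability that replacing $z$ by $z'$ changes $f$ at both of two independent points $y$ and $y'$. Call a child *active* if its value changes at one or both points. The children are active independently, with probabilities at most $2I_i$. So two or more are active with probability at most $4s_2$.

Suppose $f$ changes at both points and only $f_i$ is active. Then $f_i$ changes at both points, which has probability $J_i$. Moreover, its siblings $f_j$ and $f_k$ disagree at both $(y,z)$ and $(y',z)$. This event is independent of the previous one. Its probability is $(1+a_ja_k)/4$, where
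$$a_j=\mathbf E[f_j(y,z)f_j(y',z)]=\mathbf E[(f_j^S)^2]\le2I_j$$
by (3). With $\{i,j,k\}=\{1,2,3\}$, we obtain
$$J\le4s_2+\tfrac14\sum_iJ_i(1+4I_jI_k)\le5s_2+\tfrac14\sum_iJ_i\le5\Big(s_2+\sum_iI_i^2\Big).$$
By (4), this is at most $20I^2$. ∎

**Lemma 5.2** *Let $f=M(f_1,f_2,f_3)$ and $g=M(g_1,g_2,g_3)$ be formulas, and suppose that each $\epsilon_i=\Delta(f_i,g_i)$ is at most $10^{-4}$. Then*
$$\Delta(f,g)^\gamma\ge\tfrac13(\epsilon_1^\gamma+\epsilon_2^\gamma+\epsilon_3^\gamma).$$

**Proof:** Let $D_i$ be the set of variables common to $f_i$ and $g_i$, and let $S$ be the complement of $D_1\cup D_2\cup D_3$. Given the assignment $z$ to $S$, the pair $(f_i,g_i)$ depends only on $D_i$. The three pairs are thus conditionally independent.

The variables of $f_i$ that lie in $S$ do not occur in $g_i$, so resampling them leaves $g_i$ unchanged. Hence $I(f_i)\le2\epsilon_i$, and likewise $I(g_i)\le2\epsilon_i$.

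Let $E_i$ be the event $f_i\ne g_i$, and let $p_i(z)=\Pr[E_i\mid z]$. The triangle inequality gives
$$p_i(z)\le\kappa_{f_i}(z,z')+p_i(z')+\kappa_{g_i}(z,z').$$
Average over $z'$, take $L_2$ norms, and apply Lemma 5.1. The result is
$$\|p_i\|_2\le(1+4\sqrt{20})\,\epsilon_i\le19\epsilon_i .$$

We now use conditional independence and the Cauchy–Schwarz inequality twice. First,
$$\Pr[E_i\cap E_j]=\mathbf E[p_ip_j]\le361\,\epsilon_i\epsilon_j .$$
Second, $f_j^S$ and $f_k^S$ are independent, so (3) gives $\|f_j^Sf_k^S\|_2\le4\sqrt{\epsilon_j\epsilon_k}\le2(\epsilon_j+\epsilon_k)$. Hence
$$\Pr[E_i\text{ and }f_j\ne f_k]=\tfrac12\mathbf E[p_i(1-f_j^Sf_k^S)]\ge\tfrac12\epsilon_i-19\,\epsilon_i(\epsilon_j+\epsilon_k).$$

If $E_i$ is the only one of the three events that occurs, and $f_j\ne f_k$, then $f\ne g$. Therefore
$$\Delta(f,g)\ge\sum_i\Pr[E_i\text{ and }f_j\ne f_k]-2\sum_{i<j}\Pr[E_i\cap E_j]\ge\tfrac12\sum_i\epsilon_i-760\sum_{i<j}\epsilon_i\epsilon_j .$$

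Let $\epsilon_1$ be the largest of the three distances. The subtracted term is at most $1520\,\epsilon_1(\epsilon_2+\epsilon_3)\le(\epsilon_2+\epsilon_3)/6$. So $2\Delta(f,g)\ge\epsilon_1+\frac23(\epsilon_2+\epsilon_3)$. By convexity, and because $2\gamma/3>1$,
$$3\,\Delta(f,g)^\gamma=(2\Delta(f,g))^\gamma\ge\epsilon_1^\gamma+\tfrac{2\gamma}3\,\epsilon_1^{\gamma-1}(\epsilon_2+\epsilon_3)\ge\epsilon_1^\gamma+\epsilon_2^\gamma+\epsilon_3^\gamma .\qquad∎$$

**Lemma 5.3** *There is an absolute constant $c_0\in(0,1/4)$ with the following property. If $f=M(f_1,f_2,f_3)$ and $g=M(g_1,g_2,g_3)$ are formulas with $\Delta(f,g)<c_0$, then the $g_i$ can be ordered so that $\Delta(f_i,g_i)\le10^{-4}$ for all $i$.*

**Proof:** Let $g'$ be one of the $g_i$, and let $B$ be its set of variables, so that $2g^B=g'$. Put $u_i=f_i^B$ and $a_i=\mathbf E[u_i^2]$. The $u_i$ are independent, symmetrically distributed and bounded by 1. Let
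$$U=2f^B=u_1+u_2+u_3-u_1u_2u_3,\qquad\eta=4\sqrt{\Delta(f,g)}.$$
Then $\|U-g'\|_2\le2\|f-g\|_2=\eta$. Since $|U+g'|\le3$, it follows that $\mathbf E|U^2-1|\le3\eta$.

With $k$ denoting the index other than $i$ and $j$, we have
$$U^2=\sum_iu_i^2+u_1^2u_2^2u_3^2+2\sum_{i<j}u_iu_j(1-u_k^2).$$
Taking the expectations of $U^2-1$ and of $(U^2-1)u_iu_j$ yields
$$|a_1+a_2+a_3+a_1a_2a_3-1|\le3\eta,\qquad2a_ia_j(1-a_k)\le3\eta\quad(i<j).\tag{5}$$

For $\eta=0$, the only solutions of (5) in $[0,1]^3$ are the three standard basis vectors. Indeed, two positive coordinates would force the third to be 1, contradicting the first condition. By compactness of $[0,1]^3$, the solutions of (5) approach these three vectors uniformly as $\eta\to0$.

Suppose $(a_1,a_2,a_3)$ is near the $i$th basis vector. We have
$$\|f_i-g'\|_2\le\|f_i-u_i\|_2+\|u_i-U\|_2+\eta=\sqrt{1-a_i}+\sqrt{a_j+a_k+a_1a_2a_3}+\eta .$$
So $\Delta(f_i,g')\le10^{-4}$, provided $c_0$ is a sufficiently small absolute constant. Two different children of $g$ are at distance $1/2$, so they are matched to different children of $f$. ∎

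**Theorem 5.4 (Rigidity)** *For any formulas $f$ and $g$ there is a set $A$ of nodes of $f$, none an ancestor of another, such that $g$ is obtained from $f$ by replacing the subformulas at the nodes of $A$, and*
$$\sum_{v\in A}3^{-d(v)}\le\big(\Delta(f,g)/c_0\big)^\gamma .$$

**Proof:** We use induction on $f$. If $\Delta(f,g)\ge c_0$, let $A$ consist of the root. Suppose then that $\Delta(f,g)<c_0$.

A literal has correlation at most $1/2$ with every other formula, and hence distance at least $1/4$ from it. So if $f$ or $g$ is a literal, the two are equal and we take $A=\emptyset$.

Otherwise, match the children by Lemma 5.3. Let $A$ be the union of the three sets that the inductive hypothesis supplies for the pairs $(f_i,g_i)$. Levels in $f$ exceed levels in $f_i$ by one, so the sum is at most $\frac13\sum_i(\Delta(f_i,g_i)/c_0)^\gamma$. Lemma 5.2 finishes the proof. ∎

In particular, distinct formulas of depth at most $h$ are at distance at least $c_02^{-h}$.

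Our lower bounds, here and in Section 6, use the following targets. Assume $3h\le r\le\min\{n,3^h\}$. Let $j$ be the largest integer at most $h$ such that $3^j+2(h-j)\le r$. Then $j\ge1$. If $j=h$ then $3^j=r$, and otherwise $3^{j+1}>r-2h\ge r/3$. In both cases,
$$3^j\ge r/9.\tag{6}$$

A *hard target* consists of a path of $h-j$ gates leading from the root to a complete ternary formula $g$ of depth $j$, called the *core*. The two remaining children of each gate on the path are literals, whose variables are fixed in advance. Hard targets belong to $\mathcal C(n,h,r)$.

An input is *open* if these two literals disagree at every gate of the path. On an open input the target equals $g$. On any other input its value does not depend on the core.

**Theorem 5.5** *Let $f\in\mathcal C(n,h,r)$. With probability at least $1-\delta$, a sample of*
$$O\Big(2^h\big(r^{1-\beta}\log n+\log(1/\delta)\big)\Big)$$
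*uniform examples is consistent with no other member of $\mathcal C(n,h,r)$. Conversely, if $3h\le r\le\min\{n,3^h\}$, then every algorithm that exactly identifies this class with probability $1-\delta$ needs this many examples, up to an absolute constant factor.*

**Proof:** *Upper bound.* For $k\ge0$, let $\mathcal C_k$ be the set of formulas $g$ in the class with
$$c_02^{k-1-h}<\Delta(f,g)\le c_02^{k-h}.$$
Every $g\ne f$ in the class lies in some $\mathcal C_k$.

For $g\in\mathcal C_k$, Theorem 5.4 gives a set $A$ with $\sum_{v\in A}3^{h-d(v)}\le3^k$. The formula substituted at $v$ has depth at most $h-d(v)$. So the substituted formulas together have at most $s$ leaves, where
$$s=\min\{3^k,r\}\le(3^k)^\beta r^{1-\beta}=2^kr^{1-\beta}.$$

Describe $g$ by listing each node of $A$, followed by its replacement in prefix notation. The description has at most $3s$ symbols. The alphabet consists of the nodes of $f$, the literals, a gate symbol and a blank, so it has at most $6n$ symbols. Thus $|\mathcal C_k|\le(6n)^{3s}$.

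Take $m\ge(2^{h+1}/c_0)\big(3r^{1-\beta}\ln(6n)+\ln(2/\delta)\big)$. The probability that some member of $\mathcal C_k$ is consistent with $m$ examples is at most
$$\exp\big(3\cdot2^kr^{1-\beta}\ln(6n)-mc_02^{k-1-h}\big)\le(\delta/2)^{2^k}.$$
These probabilities sum to at most $\delta$.

*Lower bound.* Let $\ell=3^j$, and let $Y$ be the number of cores on the $n'=n-2(h-j)\ge\max\{\ell,n/3\}$ variables off the path. The choice of signs alone gives $Y\ge2^\ell$. Counting labeled trees and dividing by the reorderings of children gives
$$Y\ge2^\ell(n'/e)^\ell\,6^{-(\ell-1)/2}\ge(n/13)^\ell .$$
Together these show that $\log Y=\Omega(\ell\log n)$. Different cores give different functions, by Theorem 5.4.

Choose the core and the signs on the path uniformly at random, and reveal those signs to the learner. Among any $m$ instances, the expected number of open ones is $\mu=m2^{j-h}$. The actual number exceeds $4\mu$ with probability at most $1/4$.

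Fix the instances, the signs on the path and the learner's coins. If at most $4\mu$ instances are open, the learner has at most $2^{4\mu}$ possible outputs. Its overall success probability is thus at most $1/4+2^{4\mu}/Y$. Success with probability $3/4$ requires $4\mu\ge\log Y-1$. By (6), this means
$$m=\Omega\big(2^h(3/2)^j\log n\big)=\Omega\big(2^hr^{1-\beta}\log n\big).$$

Finally, two hard targets that differ only in the sign of one level-$h$ literal are at distance $2^{-h}$. A sample fails to separate them with probability $(1-2^{-h})^m\ge4^{-m/2^h}$. This must be at most $2\delta$, so $m=\Omega(2^h\log(1/\delta))$. ∎

Taking $r=3^h\le n$, the sample complexity of all formulas of depth at most $h$ is $\Theta(3^h\log n+2^h\log(1/\delta))$.

The first lower bound used only that the instances are independent of the target. It therefore also holds for every fixed distribution and for non-adaptive membership queries. With $j=1$, the same proof gives $\Omega(2^h\log(n/\delta))$ for formulas of width one. So the efficient algorithm of Theorem 3.5 has optimal sample complexity for formulas of bounded width.

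## 6 A limit on efficient statistical algorithms

For $r=3^h$, Theorem 3.5 uses about $4^h$ examples although about $3^h$ suffice. In this section we show that the difference is unavoidable for algorithms that use the examples only to estimate polynomially many expectations.

We use the oracle $\mathrm{VSTAT}(m)$ of Feldman et al. [6], which models the accuracy obtainable from $m$ examples. A query is a function $\chi$ from labeled examples to $[0,1]$. If $p$ is its expectation, the oracle may return any value within $\max\{1/m,\sqrt{p(1-p)/m}\}$ of $p$.

The algorithm of Section 3 fits this model. The positive and negative parts of $(f-G_{T-1})\chi/2$ are legal queries, and their expectations are at most $e_{T-1}$ by Lemma 2.1(c). So the algorithm succeeds with $\mathrm{poly}(n)$ queries to $\mathrm{VSTAT}(m)$ for some $m=O(2^h\min\{r,2^h\})$.

**Lemma 6.1** *Assign disjoint blocks of variables to the leaves of a complete ternary tree of depth $j$. Form $g$ and $g'$ by choosing, for each leaf, an unnegated variable from its block. If the choices agree at exactly $k$ leaves, then $0\le\mathbf E[gg']\le4^{-j}k^2$.*

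**Proof:** The case $j=0$ is clear. For $j>0$, let the three pairs of children have correlations $c_i\in[0,1]$ and agree at $k_i$ leaves. By Lemma 2.1(d) and induction,
$$0\le\mathbf E[gg']\le\tfrac14\Big(\sum_ic_i+\min_ic_i\Big)\le4^{-j}\Big(\sum_ik_i^2+\min_ik_i^2\Big)\le4^{-j}k^2.\qquad∎$$

**Theorem 6.2** *Let $3h\le r\le3^h$ and $n\ge4r^2$, and let $k$ be an integer with $1\le k<r/9$. If $m\le2^hr^\beta/(16k^2)$, then identifying $\mathcal C(n,h,r)$ with probability $3/4$ under the uniform distribution requires at least $\frac14(\sqrt n/2)^{k-1}$ queries to $\mathrm{VSTAT}(m)$.*

**Proof:** We use hard targets with unnegated literals on the path. By (6), $2^j\ge r^\beta/4$, so $m\le2^{h+j}/(4k^2)$.

Choose a prime $N$ with $\sqrt n/2\le N\le\sqrt n$. Then $N\ge r\ge3^j$. Name the leaves of the core by distinct elements of $\mathbb F_N$, and give each leaf a block of $N$ variables indexed by $\mathbb F_N$. Together with the path this uses at most $r\sqrt n+r\le n$ variables.

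Each polynomial of degree at most $k$ over $\mathbb F_N$ defines a core: its value at a leaf selects that leaf's variable. We obtain $N^{k+1}$ cores, any two of which agree at no more than $k<3^j$ leaves.

Define a reference distribution on labeled examples $(x,y)$, with expectation $\mathbf E_0$, as follows. The input $x$ is uniform. If it is open, $y$ is a fair coin. Otherwise $y$ is the common value of all the targets. Relative to this distribution, the examples of the target with core $g$ have density $1+\lambda_g$, where $\lambda_g(x,y)=y\,g(x)$ on open inputs and $\lambda_g=0$ elsewhere. By Lemma 6.1,
$$\mathbf E_0[\lambda_g^2]=2^{j-h},\qquad\mathbf E_0[\lambda_g\lambda_{g'}]\le k^22^{-h-j}\le\frac1{4m}\quad(g\ne g').$$

Fix a query $\chi$, with mean $p_0$ and variance $\nu$ under the reference distribution. Let $p_g$ be its mean under the core $g$. Say that $\chi$ *exposes* $g$ if $p_0$ is not a legal answer for that target. In that case $\xi=|p_g-p_0|$ exceeds both $1/m$ and $\sqrt{p_g(1-p_g)/m}$, so
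$$\nu\le p_0(1-p_0)\le p_g(1-p_g)+\xi<2m\xi^2 .$$

Suppose $\chi$ exposes $s\ge1$ cores for which $p_g-p_0$ has the same sign. Summing over them and applying the Cauchy–Schwarz inequality, we get
$$s\sqrt{\frac{\nu}{2m}}<\Big|\mathbf E_0\Big[(\chi-p_0)\sum_g\lambda_g\Big]\Big|\le\sqrt{\nu\Big(s2^{j-h}+\frac{s^2}{4m}\Big)}.$$
Hence $s<4m2^{j-h}\le4^j\le N^2$. So each query exposes at most $2N^2$ cores.

Let the oracle answer $p_0$ whenever that is legal. Fix the coins of an algorithm that makes at most $Q$ queries. Its run with the answers $p_0$ is also its run on all but $2N^2Q$ of the targets, and that run is correct for at most one target. Averaging over targets and coins gives $2N^2Q+1\ge\frac34N^{k+1}$. Therefore $Q\ge N^{k-1}/4$. ∎

Taking $k$ to be a large constant shows that, as $r$ grows, an algorithm making $\mathrm{poly}(n)$ queries needs $m=\Omega(2^hr^\beta)$. For $r=3^h$ this is $\Omega(4^h)$, which matches the algorithm of Section 3.

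## 7 Learning formulas of unbounded depth

The approximations computed in Sections 3 and 4 are useful even when the target is too deep to identify. Stopping early gives a PAC learning algorithm.

**Theorem 7.1** *There is an algorithm that receives $n$, $\epsilon$, $\delta$ and uniform examples labeled by a read-once majority formula of any depth, and outputs a hypothesis of error at most $\epsilon$ with probability at least $1-\delta$. For a target of size $r$ and width $w$, it uses*
$$m=O\big((w^2/\epsilon)\log(n/\delta)\big)=O\big((r^2/\epsilon)\log(n/\delta)\big)$$
*examples and $O((r^3+n)m)$ arithmetic operations. The same holds for positive NAND formulas under the distribution of Section 4.*

**Proof:** Run the algorithm of Theorem 3.5 until $e_T\le\epsilon$, and output the sign of $G_T$. With probability at least $1-\delta$ all rounds are accurate. A misclassified input has $|f-G_T|\ge1$, so the error is at most $e_T$. By Lemma 3.3, the algorithm stops by round $T=\lceil\log(2w/\epsilon)\rceil$. It has then drawn $O(w2^T\log(n/\delta))$ examples.

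For NAND formulas, use the algorithm of Theorem 4.2 and round $\psi+\sigma G_T$ to the nearer of 0 and 1. The error is at most $4\sigma^2e_T\le e_T$. Since $e_T\le w\psi^T$, the algorithm stops with $\phi^T=O(w/\epsilon)$, having drawn $O(w\phi^T\log(n/\delta))$ examples. ∎

## 8 Summary

We have determined the sample complexity of exactly identifying read-once majority formulas, up to a constant factor. We have also given efficient algorithms whose dependence on the depth, for formulas of a given size, is the square root of the previous one.

For constant confidence, and apart from factors of $\log n$, the optimal sample size is $2^hr^{0.369\ldots}$. Efficient statistical algorithms need at least $2^hr^{0.630\ldots}$, and ours uses $2^h\min\{r,2^h\}$. The last two bounds agree when $r=3^h$. The best exponent of $r$ for efficient algorithms at intermediate sizes remains open.
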